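\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathit{VaR}}
\newcommand{\LVaR}{\Lambda\mathit{VaR}}
\newcommand{\HVaR}{H\Lambda\mathit{VaR}}

\title{On the smallest robust and elicitable majorant\\ of the Lambda value at risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lambda value at risk ($\LVaR$) tolerates a loss with a probability that depends on its size. When larger losses receive smaller probabilities, its robustness and elicitability are known under conditions on how the P\&L distribution crosses $\Lambda$, which a regulator cannot take for granted. We ask how much capital must be added to $\LVaR$ in order to have both properties on all continuous, strictly increasing distributions with finite mean. We show that there is a smallest solution, and that it is explicit: a violation with outcome $y$ is counted with weight $1/\Lambda(y)$, and the expected count must not exceed one. This risk measure has a convex scoring function, is consistent in the sense of Davis, and marks the exact amount of capital whose adequacy for $\LVaR$ a model-free backtest can certify. We bound the additional capital with a sharp logarithmic constant. More generally, within a large class of quasiconvex risk measures on distributions, we prove that a smallest robust and elicitable majorant exists if and only if the odds at which two-point positions are accepted factorize.
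\end{abstract}

\noindent\emph{JEL Classification}: C13, D81, G17

\section{Introduction}

When a risk measure lacks a desirable property, a prudent remedy is to replace it by the smallest larger risk measure that has it. The best known instance is the expected shortfall ($ES$), which, under a continuity condition, is the smallest law-invariant coherent majorant of the value at risk ($\VaR$) \citep{Delbaen,Kusuoka}. In that instance one gains subadditivity and loses two statistical properties of $\VaR$, namely robustness \citep{CDS} and elicitability \citep{Gneiting}.

The Lambda value at risk of \citet{FMP} makes $\VaR$ sensitive to the tail in another way. For a P\&L distribution $F$ it is given by
\[
\LVaR(F):=-\inf\{x\in\R: F(x)>\Lambda(x)\},
\]
where $\Lambda$ takes values in an interval $[\lambda^m,\lambda^M]\subset(0,1)$. The choice that penalizes large losses is a non-decreasing $\Lambda$. \citet{BPR} proved that $\LVaR$ is then consistent in the sense of \citet{Davis}, but they obtained robustness and elicitability only on classes of distributions that depend on $\Lambda$. In particular, their scoring function requires that $F$ crosses $\Lambda$ once. These restrictions are not accidental. \citet{BL} have recently given almost complete characterizations of weak semicontinuity and of convexity of the level sets for a general $\Lambda$, and have extended elicitability under a single crossing to every measurable $\Lambda$. The difficulties disappear for a non-increasing $\Lambda$ \citep{BB,BP}.

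These works keep the risk measure fixed and determine where it behaves well. Here we keep the class of distributions fixed, independently of $\Lambda$, and ask: \emph{is there a smallest robust and elicitable risk measure that dominates $\LVaR$?} The closest result we know is that of \citet{BHWW}, who identify the Lambda expected shortfall as the smallest law-invariant majorant of $\LVaR$ that is quasi-convex on random variables. The question for the two statistical properties does not seem to have been raised. Its answer is not clear in advance, since the maximum of two robust and elicitable risk measures may have no smallest majorant of the same kind (Example~\ref{ex:none}).

Our first result is that $\LVaR$ does have one (Theorem~\ref{thm:main}). For a non-decreasing $\Lambda$ it is
\begin{equation}\label{eq:intro}
\HVaR(F):=-\sup\Big\{x\in\R:\int_{(-\infty,x)}\frac{dF(y)}{\Lambda(y)}\le 1\Big\}.
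\end{equation}
We call it the \emph{harmonic} Lambda value at risk, because it compares the probability of a violation with the harmonic mean of $\Lambda$ over the violations. It is elicited by the score $(x-y)^+/\Lambda(y)-(x-y)$. It never exceeds the Lambda value at risk with parameter $\Lambda/(1+\log(\lambda^M/\lambda^m))$, and this constant is sharp. The additional capital is the price of the two properties \emph{together}: either one alone can be had at essentially no cost (Proposition~\ref{prop:alone}).

The second result explains why such a majorant exists. For a large class of quasiconvex risk measures on distributions, we prove that it exists exactly when the largest acceptable odds of a two-point position factorize into a function of the bad outcome and a function of the good one (Theorem~\ref{thm:general}). For $\LVaR$ the good outcome does not matter at all.

Lastly, we turn to backtesting. We show that $\HVaR$ is consistent, and that it is the threshold above which a model-free test can certify that the capital held is not always below $\LVaR$ (Theorem~\ref{thm:cert}).

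Section~\ref{sec:not} fixes the terminology, and Section~\ref{sec:re} collects two tools on robustness and elicitability. The general criterion is proved in Section~\ref{sec:ex} and applied to $\LVaR$ in Section~\ref{sec:harm}. Section~\ref{sec:cons} deals with consistency.

\section{Notations and definitions}\label{sec:not}

Let $\D$ be the set of distribution functions on $\R$, endowed with the L\'evy metric, which induces weak convergence. Negative outcomes are losses. We identify $F\in\D$ with its probability measure and write $\delta_y$ for a point mass. Our reference class is the convex set
\[
\M:=\{F\in\D: F\text{ is continuous, strictly increasing and has finite first moment}\}.
\]
The right quantile is $q^+_\lambda(F):=\inf\{x:F(x)>\lambda\}$, so that $q^+_\lambda(F)\ge x$ if and only if $F(x^-)\le\lambda$. As in \citet{BPR}, a risk measure $\rho$ is described through its statistical functional $T=-\rho$. We call $T$ monotone if $F\ge G$ pointwise implies $T(F)\le T(G)$.

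Throughout, $\Lambda:\R\to[\lambda^m,\lambda^M]$ is right continuous and $0<\lambda^m\le\lambda^M<1$. It need not be monotone unless we say so. The functional $T_\Lambda:=-\LVaR$ satisfies
\begin{equation}\label{eq:TL}
T_\Lambda(F)\ge x\iff F(t)\le\Lambda(t)\ \text{ for all }t<x.
\end{equation}

\begin{definition}\label{def:H}
For $y<x$ let $\Lambda_x(y):=\inf_{y\le t<x}\Lambda(t)$. The harmonic Lambda value at risk is $\HVaR:=-H_\Lambda$, where
\[
H_\Lambda(F):=\sup\Big\{x\in\R:\int_{(-\infty,x)}\frac{dF(y)}{\Lambda_x(y)}\le1\Big\}.
\]
\end{definition}

For a non-decreasing $\Lambda$ we have $\Lambda_x(y)=\Lambda(y)$, which gives \eqref{eq:intro}. For a non-increasing $\Lambda$ we have $\Lambda_x(y)=\Lambda(x^-)$, and $H_\Lambda=T_\Lambda$ by \eqref{eq:TL}.

\begin{definition}\label{def:adm}
A functional $R:\M\to\R$ is \emph{robust} if it is continuous on $\M$. It is \emph{elicitable} if there is a function $S:\R^2\to[0,\infty)$, Borel in its second argument, such that for each $F\in\M$ the number $R(F)$ is the unique minimizer of $x\mapsto\int S(x,y)\,dF(y)$. It is \emph{admissible for $T$} if it is robust, elicitable and $R\le T$ on $\M$.
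\end{definition}

Thus the smallest robust and elicitable majorant of $\rho=-T$ corresponds to the largest admissible functional for $T$, in the pointwise order on $\M$. We do not ask admissible functionals to be monotone or translation invariant, nor their scores to be continuous.

\begin{remark}
Continuity is the criterion for qualitative robustness used by \citet{BPR}. By Hampel's theorem, in the form given by \citet{CDS}, it is equivalent to $\M$-robustness of the historical estimator whenever that estimator converges in probability to $R(F)$ for every $F\in\M$. This convergence holds for the functionals of Lemma~\ref{lem:V} below, by the Glivenko--Cantelli theorem.
\end{remark}

\section{Robustness and elicitability}\label{sec:re}

The usual way of obtaining both properties is to locate the sign change of the expectation of a bounded monotone function, as for the M-estimators of \citet{Huber}. Integrating that function produces a score \citep{Osband,SPWZ}; see \citet{IMPP} for related constructions of risk measures. We record the version that we need.

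\begin{definition}
A Borel function $V:\R^2\to\R$ is \emph{regular} if:
\begin{itemize}
\item[(V1)] $|V|$ is bounded and bounded away from $0$, with $V(x,y)>0$ for $y<x$ and $V(x,y)<0$ for $y\ge x$;
\item[(V2)] $V(x,\cdot)$ is non-increasing for every $x$;
\item[(V3)] for all $x<x'$ there is $c>0$ with $V(x',\cdot)\ge c\,V(x,\cdot)$.
\end{itemize}
We write $V(x,F):=\int V(x,y)\,dF(y)$ and $R_V(F):=\sup\{x:V(x,F)\le0\}$.
\end{definition}

\begin{lemma}\label{lem:V}
If $V$ is regular, then $R_V:\D\to\R$ is monotone and
\begin{equation}\label{eq:sign}
V(x,F)\le0\ \text{ for }x<R_V(F),\qquad V(x,F)>0\ \text{ for }x>R_V(F).
\end{equation}
The first inequality is strict when $F\in\M$. Moreover, $R_V$ is continuous, as a map on $\D$, at every $F\in\M$, and it is elicitable with the score $S(x,y)=\int_y^xV(t,y)\,dt$.
\end{lemma}

\begin{proof}
By (V1), $V(x,F)$ is negative for $x$ small and positive for $x$ large, so $R_V$ is finite. Monotonicity follows from (V2). Let $x<x'$ and $V(x',F)\le0$. By (V3), $cV(x,F)\le V(x',F)\le0$, which proves \eqref{eq:sign}. The inequality in (V3) is strict on $[x,x')$, where its two sides have opposite signs. Hence $V(x,F)<0$ if $F\in\M$.

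Let $F_n\to F\in\M$. The function $V(x,\cdot)$ is bounded and has countably many discontinuities, so $V(x,F_n)\to V(x,F)$. Taking $x=R_V(F)\pm\varepsilon$ shows that $|R_V(F_n)-R_V(F)|\le\varepsilon$ eventually.

Finally, $0\le S(x,y)\le|x-y|\sup|V|$ by (V1), and for $F\in\M$ Fubini's theorem gives
\[
\int\big(S(x,y)-S(R_V(F),y)\big)\,dF(y)=\int_{R_V(F)}^xV(t,F)\,dt .
\]
This is positive for $x\ne R_V(F)$.
\end{proof}

In the opposite direction, the two properties force a weak form of the betweenness axiom of \citet{Dekel}. This is known \citep[see][]{SPWZ}, and we include the short argument.

\begin{lemma}\label{lem:between}
Let $R$ be robust and elicitable. If $F$ is a mixture of $G_1,\dots,G_n\in\M$, then $\min_iR(G_i)\le R(F)\le\max_iR(G_i)$.
\end{lemma}

\begin{proof}
By induction we may take $n=2$. Let $g(\theta):=R((1-\theta)G_1+\theta G_2)$. A point that is the unique minimizer of two expected scores is the unique minimizer of their convex combinations, so the level sets of $g$ are intervals. If $g(\theta)>\max\{g(0),g(1)\}$, the continuous function $g$ takes some value smaller than $g(\theta)$ on both sides of $\theta$, a contradiction. The lower bound is symmetric.
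\end{proof}

\section{Existence}\label{sec:ex}

\citet{FMP} obtained $\LVaR$ as a member of the family of monotone, quasiconvex and lower semicontinuous risk measures on distributions. It is natural to pose our question for this family. Some bound on the sensitivity to the tail is needed: $ES$, for instance, is unbounded on every open subset of $\M$ and has no robust majorant at all.

\begin{assumption}\label{ass}
In this section $T:\D\to\R$ satisfies:
\begin{itemize}
\item[(T1)] $T$ is monotone;
\item[(T2)] each set $A_x:=\{F\in\D:T(F)\ge x\}$ is convex and closed;
\item[(T3)] $q^+_{\lambda^m}\le T\le q^+_{\lambda^M}$ for some $0<\lambda^m\le\lambda^M<1$;
\item[(T4)] $T(F^{\wedge n})\to T(F)$ as $n\to\infty$, where $F^{\wedge n}$ is the law of $\min\{Y,n\}$ for $Y\sim F$.
\end{itemize}
\end{assumption}

For $r\ge0$ let $B(r;y,z):=(r\delta_y+\delta_z)/(1+r)$. For $y<x\le z$ we define the \emph{acceptance odds}
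\[
r_x(y,z):=\max\{r\ge0:B(r;y,z)\in A_x\}.
\]
By (T1)--(T3) the maximum exists, $B(r;y,z)\in A_x$ if and only if $r\le r_x(y,z)$, and
\[
r^m:=\frac{\lambda^m}{1-\lambda^m}\le r_x(y,z)\le\frac{\lambda^M}{1-\lambda^M}=:r^M .
\]
The odds are non-decreasing in $y$ and $z$ and non-increasing in $x$. By (T2), $T$ is upper semicontinuous, hence so is $(x,y,z)\mapsto r_x(y,z)$. In particular, this map is Borel, and it is right continuous in $y$ and in $z$.

The next two lemmas compare $T$ with $R_V$ by looking only at two-point laws. Both use the decomposition of a centred law into centred two-point laws, familiar from the Skorokhod embedding.

\begin{lemma}\label{lem:inside}
Let $V$ be regular and suppose that
\begin{equation}\label{eq:feas}
-V(x,z)\le r_x(y,z)\,V(x,y)\qquad\text{for all }y<x\le z.
\end{equation}
Then $R_V\le T$ on $\D$. In particular, $R_V$ is admissible for $T$.
\end{lemma}

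\begin{proof}
Fix $x$ and $F$, and put
\begin{equation}\label{eq:ab}
v:=V(x,\cdot),\quad u:=-V(x,\cdot),\quad a:=\int_{(-\infty,x)}v\,dF,\quad b:=\int_{[x,\infty)}u\,dF.
\end{equation}
We must show that $a\le b$ implies $F\in A_x$. If $a=0$, then $F(x^-)=0$ and (T3) applies. Otherwise
\[
F=\int_{(-\infty,x)}\int_{[x,\infty)}\Big(\frac{u(z)}{b}\,\delta_y+\frac{v(y)}{a}\,\delta_z\Big)\,dF(z)\,dF(y).
\]
The integrand is a positive multiple of $B(r;y,z)$ with $r=a\,u(z)/(b\,v(y))\le r_x(y,z)$. So $F$ is a barycentre of elements of $A_x$. By (T2) and the Hahn--Banach theorem, $A_x$ is an intersection of sets $\{G:\int\varphi\,dG\ge0\}$ with $\varphi$ bounded and continuous. Therefore $F\in A_x$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V$ be regular and satisfy \eqref{eq:feas} with equality. If $F\in\D$ and $x_0>R_V(F)$, then $F$ is a finite mixture of laws $G_i$ with $T(G_i)<x_0$. If $F\in\M$, all the $G_i$ can be taken in $\M$.
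\end{lemma}

\begin{proof}
Take $x\in(R_V(F),x_0)$ and use the notation \eqref{eq:ab}, so that $a>b$ by \eqref{eq:sign}. If $b=0$, then $F(x^-)=1$ and $T(F)<x$ by (T3), and no splitting is needed. Suppose $b>0$. Since $u(z)/v(y)=r_x(y,z)$, the functions $v$ on $(-\infty,x)$ and $u$ on $[x,\infty)$ are right continuous. Set $u(\infty):=\sup u$.

Choose $-\infty=y_0<y_1<\dots<y_k<x<z_1<\dots<z_l=\infty$. Let $I_i:=(y_{i-1},y_i]$ for $1\le i\le k$ and $I_0:=(y_k,x)$. Let $J_1:=[x,z_1]$ and $J_j:=(z_{j-1},z_j]\cap\R$ for $j\ge2$. By right continuity and dominated convergence, the sums
\[
a':=\sum_{i\ge1}v(y_i)F(I_i),\qquad b':=\sum_ju(z_j)F(J_j)
\]
tend to $a$ and $b$ as the grid becomes finer and wider. Fix a grid with $a'>b'>0$. Let $P_i$ and $Q_j$ be $F$ conditioned on $I_i$ and $J_j$, omitting cells of mass zero. Then
\[
F=F(I_0)P_0+\sum_{i\ge1,\,j}F(I_i)F(J_j)\Big(\frac{u(z_j)}{b'}P_i+\frac{v(y_i)}{a'}Q_j\Big).
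\]
We have $T(P_0)<x$ by (T3). Each bracket is a multiple of $G=(sP_i+Q_j)/(1+s)$, where
\[
s=\frac{a'}{b'}\,\frac{u(z_j)}{v(y_i)}>r_x(y_i,\min\{z_j,n\})\qquad\text{for all }n\ge x.
\]
The law $G^{\wedge n}$ is stochastically smaller than $B(s;y_i,\min\{z_j,n\})$, which is not in $A_x$. Hence $T(G^{\wedge n})<x$ by (T1), and $T(G)\le x$ by (T4).

We have written $F$ as a finite mixture of laws $G$ with $T(G)\le x$. Replace each of them by $(1-\theta)G+\theta F$, which leaves the mixture unchanged. For small $\theta>0$, upper semicontinuity keeps the values of $T$ below $x_0$. The new components have densities with respect to $F$ that are bounded and at least $\theta$. They therefore belong to $\M$ if $F$ does.
\end{proof}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(a)] There is a largest admissible functional for $T$.
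\item[(b)] For all $x$ and all $y_1,y_2<x\le z_1,z_2$,
\[
r_x(y_1,z_1)\,r_x(y_2,z_2)=r_x(y_1,z_2)\,r_x(y_2,z_1).
\]
\end{itemize}
In this case the largest admissible functional is $R_V$, for the regular function
\begin{equation}\label{eq:V}
V(x,y):=\frac{1}{r_x(y,x)}\ \text{ if }y<x,\qquad V(x,y):=-\frac{r_x(x-1,y)}{r_x(x-1,x)}\ \text{ if }y\ge x.
\end{equation}
It agrees with $T$ on two-point laws, and for every $F\in\D$
\begin{equation}\label{eq:env}
R_V(F)=\inf\big\{\max_iT(G_i): F\text{ is a finite mixture of the }G_i\in\D\big\}.
\end{equation}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). The function \eqref{eq:V} is Borel and satisfies (V1) and (V2), by the properties of the odds. By (b) it satisfies \eqref{eq:feas} with equality. To check (V3), let $x<x'$. For $y<x$ and $z\ge x'$, the inequality $r_{x'}(y,z)\le r_x(y,z)$ reads
\[
\frac{V(x',z)}{V(x,z)}\le\frac{V(x',y)}{V(x,y)} .
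\]
Let $c>0$ be the infimum of the right-hand side over $y<x$. Then $V(x',\cdot)\ge cV(x,\cdot)$ outside $[x,x')$, and on $[x,x')$ the same holds because of the signs. So $V$ is regular, and $R_V$ is admissible by Lemma~\ref{lem:inside}.

Let $R$ be any admissible functional, $F\in\M$ and $x_0>R_V(F)$. With $G_i\in\M$ from Lemma~\ref{lem:split}, Lemma~\ref{lem:between} gives
\[
R(F)\le\max_iR(G_i)\le\max_iT(G_i)<x_0 .
\]
Thus $R\le R_V$ on $\M$.

Lemma~\ref{lem:split} also gives ``$\ge$'' in \eqref{eq:env}. Conversely, if $F$ is a mixture of the $G_i$ and $x>\max_iT(G_i)\ge\max_iR_V(G_i)$, then $V(x,G_i)>0$ for all $i$. So $V(x,F)>0$ and $R_V(F)\le x$. For $F=B(r;y,z)$ with $y\le z$, both $T(F)$ and $R_V(F)$ lie in $[y,z]$. For $x\in(y,z]$, both $T(F)\ge x$ and $V(x,F)\le0$ are equivalent to $r\le r_x(y,z)$. Hence $T(F)=R_V(F)$.

(a)$\Rightarrow$(b). Suppose that (b) fails at some $x$, and write $r_{ij}:=r_x(y_i,z_j)$. Exchanging $z_1$ and $z_2$ if necessary, we have $r_{11}r_{22}>r_{12}r_{21}$. Put $b_1:=1$ and choose in turn $b_2\in(r_{21}/r_{22},\,r_{11}/r_{12})$, $a_1\in(b_2r_{12},\,r_{11})$ and $a_2\in(r_{21},\,b_2r_{22})$. Then
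\begin{equation}\label{eq:cross}
a_i/b_i<r_{ii},\qquad a_i/b_j>r_{ij}\quad\text{for }i\ne j.
\end{equation}
For $0<\eta<\min\{1,x-y_1,x-y_2\}$, let $U_y$ be the uniform law on $[y,y+\eta]$. With $\Phi$ the standard normal law, define
\[
G_{ij}:=(1-\eta)\,\frac{a_iU_{y_i}+b_jU_{z_j}}{a_i+b_j}+\eta\,\Phi\in\M .
\]
We have $(a_1+b_1)G_{11}+(a_2+b_2)G_{22}=(a_1+b_2)G_{12}+(a_2+b_1)G_{21}$. After normalization, this is a law $G\in\M$ that is a mixture of either pair. As $\eta\to0$, $G_{ij}$ converges to $B(a_i/b_j;y_i,z_j)$. Since $A_x$ is closed, \eqref{eq:cross} gives $T(G_{12})<x$ and $T(G_{21})<x$ for small $\eta$. By Lemma~\ref{lem:between},
\begin{equation}\label{eq:below}
R(G)<x\qquad\text{for every admissible }R.
\end{equation}

We now construct, for $i=1,2$, an admissible functional that is at least $x$ at $G_{ii}$. Let $C:=r^M/r^m\ge1$ and
\[
V_i(t,y):=\begin{cases}
1&\text{if }y_i\le y<t\le x,\\
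C&\text{in all other cases with }y<t,\\
-r^m&\text{if }y\ge t\text{ and }y<z_i,\\
-r_{ii}&\text{if }y\ge t\text{ and }y\ge z_i.
\end{cases}
\]
This function is regular, with $c=1$ in (V3). We check \eqref{eq:feas} for $y<t\le z$. If $V_i(t,y)=C$, the right-hand side is at least $r^M$. If $V_i(t,z)=-r^m$, the inequality holds because $r_t(y,z)\ge r^m$ and $V_i(t,y)\ge1$. In the remaining case $y_i\le y<t\le x\le z_i\le z$, and $r_t(y,z)\ge r_{ii}$ by monotonicity of the odds. So $R_{V_i}$ is admissible by Lemma~\ref{lem:inside}. Moreover,
\[
V_i(x,G_{ii})=(1-\eta)\,\frac{a_i-b_ir_{ii}}{a_i+b_i}+\eta\,V_i(x,\Phi)<0
\]
for small $\eta$, whence $R_{V_i}(G_{ii})\ge x$. A largest admissible $R$ would satisfy $R(G_{11})\ge x$ and $R(G_{22})\ge x$. Lemma~\ref{lem:between} would then give $R(G)\ge x$, contradicting \eqref{eq:below}.
\end{proof}

Formula \eqref{eq:env} says that $-R_V$ is the envelope of $-T$ that is quasiconcave with respect to mixtures. Envelopes of this kind appear in information economics, where they describe the value that can be secured by splitting a prior \citep{LR}. Condition (b) is what makes the level sets of the envelope half-spaces. It can fail in simple cases.

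\begin{example}\label{ex:none}
Let $\lambda\in(0,1)$ and $\gamma:=\lambda/(1-\lambda)$. Let $\psi$ take the values $2,1,-\gamma,-2\gamma$ on $(-\infty,-1)$, $[-1,0)$, $[0,1)$, $[1,\infty)$, respectively. The function $V(x,y):=\psi(y-x)$ is regular, so $R_V$ is robust and elicitable, as is $q^+_\lambda$. Both are translation invariant. For $T:=\min\{R_V,q^+_\lambda\}$, the right continuity of $\psi$ gives
\[
A_x=\{F:V(x,F)\le0\text{ and }F(x^-)\le\lambda\}.
\]
This set is convex, it is closed because $\psi$ is lower semicontinuous, and membership in it is unaffected by truncation at $n\ge x+1$. Also $q^+_{\gamma/(2+\gamma)}\le T\le q^+_\lambda$. So Assumption~\ref{ass} holds. However,
\[
r_0(-1,0)=r_0(-1,1)=r_0(-2,1)=\gamma,\qquad r_0(-2,0)=\gamma/2,
\]
and (b) fails. The risk measure $\max\{-R_V,\VaR_\lambda\}$ has robust and elicitable majorants, such as $\VaR_{\gamma/(2+\gamma)}$, but no smallest one.
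\end{example}

\section{The harmonic Lambda value at risk}\label{sec:harm}

Condition (b) is automatic when membership of $F$ in $A_x$ depends only on the restriction of $F$ to $(-\infty,x)$, because the odds then do not depend on $z$. This is a form of the surplus invariance of \citet{KMM}, and $\LVaR$ has it by \eqref{eq:TL}.

\begin{theorem}\label{thm:main}
The risk measure $\HVaR$ is robust and elicitable, and $\HVaR\ge\LVaR$ on $\D$. Every robust and elicitable risk measure that dominates $\LVaR$ on $\M$ also dominates $\HVaR$ on $\M$. A scoring function for $H_\Lambda$, convex in $x$, is
\[
S(x,y)=\int_y^{\max\{x,y\}}\frac{dt}{\Lambda_t(y)}-(x-y).
\]
For a non-decreasing $\Lambda$ it equals $(x-y)^+/\Lambda(y)-(x-y)$.
\end{theorem}

\begin{proof}
We verify Assumption~\ref{ass} for $T_\Lambda$. Properties (T1), (T3) and the convexity of $A_x$ are immediate from \eqref{eq:TL}. If $F_n\in A_x$ and $F_n\to F$, then $F\le\Lambda$ at the continuity points of $F$ in $(-\infty,x)$. By right continuity of both functions this holds on all of $(-\infty,x)$, so $A_x$ is closed. Finally, $T_\Lambda(F^{\wedge n})=T_\Lambda(F)$ for $n>T_\Lambda(F)$.

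For $y<x\le z$, \eqref{eq:TL} shows that $p\delta_y+(1-p)\delta_z\in A_x$ if and only if $p\le\Lambda_x(y)$. Hence $r_x(y,z)=\Lambda_x(y)/(1-\Lambda_x(y))$, and (b) holds. The function \eqref{eq:V} becomes
\begin{equation}\label{eq:VL}
V_\Lambda(x,y)=\frac{\one_{(y<x)}}{\Lambda_x(y)}-1,
\end{equation}
so that $R_{V_\Lambda}=H_\Lambda$. The claims follow from Theorem~\ref{thm:general} and Lemmas~\ref{lem:V} and~\ref{lem:inside}. The score is convex because $V_\Lambda$ is non-decreasing in $x$.
\end{proof}

\begin{remark}
For a non-decreasing $\Lambda$, the score can be written as
\[
S(x,y)=\frac{\Lambda(y)(y-x)^++(1-\Lambda(y))(y-x)^-}{\Lambda(y)} .
\]
It is the usual quantile score with the level read at the \emph{outcome}, divided by that level. In the score of \citet{BPR} the level is instead averaged between the outcome and the forecast.
\end{remark}

We next measure the additional capital. The logarithmic factor below is the one that corrects multiple testing procedures for arbitrary dependence, and part (i) is a form of the inequality behind that correction \citep{BY,BR}.

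\begin{proposition}\label{prop:price}
Let $\kappa:=1+\log(\lambda^M/\lambda^m)$.
\begin{itemize}
\item[(i)] On $\D$ we have $\max\{q^+_{\lambda^m},T_{\Lambda/\kappa}\}\le H_\Lambda\le T_\Lambda$.
\item[(ii)] If $\Lambda$ is continuous and non-decreasing, with infimum $\lambda^m$ and supremum $\lambda^M$, then $\kappa$ cannot be replaced in (i) by any $\kappa'\in[1,\kappa)$.
\item[(iii)] If $\Lambda$ is non-decreasing and $F\in\M$, then $H_\Lambda(F)=T_\Lambda(F)$ if and only if $\Lambda$ is constant on $(-\infty,T_\Lambda(F)]$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The bound $q^+_{\lambda^m}\le H_\Lambda$ follows from $\Lambda_x\ge\lambda^m$. Let $x=T_{\Lambda/\kappa}(F)$. By \eqref{eq:TL} and the monotonicity of $F$, we have $F(y)\le\Lambda_x(y)/\kappa$ for $y<x$. The set $L_s:=\{y<x:\Lambda_x(y)\le s\}$ is empty or a left half-line, so its mass is at most $s/\kappa$. Therefore
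\[
\int_{(-\infty,x)}\frac{dF}{\Lambda_x}=\frac{F(x^-)}{\lambda^M}+\int_{\lambda^m}^{\lambda^M}\frac{F(L_s)}{s^2}\,ds\le\frac1\kappa+\frac1\kappa\log\frac{\lambda^M}{\lambda^m}=1,
\]
and $H_\Lambda(F)\ge x$.

(ii) Let $F$ equal $0$ on $(-\infty,-n)$, $\Lambda/\kappa'$ on $[-n,n)$, and $1$ on $[n,\infty)$. Then $T_{\Lambda/\kappa'}(F)=n$, whereas
\[
\int_{(-\infty,n-1)}\frac{dF}{\Lambda}=\frac1{\kappa'}\Big(1+\log\frac{\Lambda(n-1)}{\Lambda(-n)}\Big)\longrightarrow\frac{\kappa}{\kappa'}>1 .
\]
So $H_\Lambda(F)\le n-1$ for large $n$.

(iii) Let $x=T_\Lambda(F)$. Right continuity gives $F(x)\ge\Lambda(x)$, and \eqref{eq:TL} gives $F(x)=F(x^-)\le\Lambda(x^-)\le\Lambda(x)$. Thus $\int_{(-\infty,x)}dF/\Lambda\ge F(x)/\Lambda(x)=1$, with equality exactly when $\Lambda$ is constant on $(-\infty,x]$. The integral is continuous and strictly increasing in its upper limit, so it equals $1$ only at $H_\Lambda(F)$.
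\end{proof}

\begin{example}\label{ex:two}
Let $\Lambda=\lambda_1$ on $(-\infty,a)$ and $\Lambda=\lambda_2>\lambda_1$ on $[a,\infty)$, and put $p:=F(a^-)$. If $p>\lambda_1$, both risk measures equal $\VaR_{\lambda_1}(F)$. If $p\le\lambda_1$, then
\[
\LVaR(F)=\VaR_{\lambda_2}(F),\qquad\HVaR(F)=\VaR_{\lambda_2-(\lambda_2/\lambda_1-1)p}(F).
\]
So $\LVaR$ ignores the probability of a severe loss until it passes $\lambda_1$, while $\HVaR$ moves the level linearly from $\lambda_2$ to $\lambda_1$. For $F=\Phi$, $a=-3$, $\lambda_1=0.5\%$ and $\lambda_2=1\%$, we find $\LVaR\approx2.33$ and $\HVaR\approx2.38$, against $\VaR_{0.5\%}\approx2.58$.
\end{example}

Neither requirement in Theorem~\ref{thm:main} can be dropped. Part (i) of the next result uses the known device of encoding a distribution in one real number \citep[see][]{FK}.

\begin{proposition}\label{prop:alone}
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is a monotone elicitable $R$ with $T_\Lambda-2\varepsilon\le R\le T_\Lambda$.
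\item[(ii)] If $\Lambda$ is continuous, there are monotone robust functionals $R_\varepsilon\le T_\Lambda$ such that $R_\varepsilon(F)\to T_\Lambda(F)$ as $\varepsilon\to0$, for every $F\in\M$ with $F<\Lambda$ on $(-\infty,T_\Lambda(F))$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $(t_n,p_n)_{n\ge1}$ enumerate $\mathbb{Q}^2$. The map $c(F):=\sum_n3^{-n}\one_{(F(t_n)>p_n)}\in[0,1/2]$ is injective and non-decreasing in $F$. Hence $R:=\varepsilon(\lfloor T_\Lambda/\varepsilon\rfloor-c)$ is monotone and injective, and it satisfies the bounds. Put $S(x,y):=\int(G(t)-\one_{(y\le t)})^2\,d\Phi(t)$ if $x=R(G)$ for some $G\in\M$, and $S(x,y):=2$ otherwise. Under $F$, the expected score of $R(G)$ exceeds that of $R(F)$ by $\int(G-F)^2\,d\Phi$, and both are at most $1$. So $S$ elicits $R$.

(ii) For $0<\varepsilon<\lambda^m$ put $R_\varepsilon(F):=\varepsilon^{-1}\int_0^\varepsilon T_{\Lambda-s}(F)\,ds\le T_\Lambda(F)$. If $F_n\to F\in\M$, then $\eta_n:=\sup|F_n-F|\to0$, and for large $n$
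\[
T_{\Lambda-s-\eta_n}(F)\le T_{\Lambda-s}(F_n)\le T_{\Lambda-s+\eta_n}(F).
\]
The map $s\mapsto T_{\Lambda-s}(F)$ is monotone and bounded on a neighbourhood of $[0,\varepsilon]$. Dominated convergence gives $R_\varepsilon(F_n)\to R_\varepsilon(F)$. For $F$ as in the statement and $x<T_\Lambda(F)$, we have $\inf_{t\le x}(\Lambda(t)-F(t))>0$ by continuity and because $F(-\infty)=0$. So $R_\varepsilon(F)\ge x$ for small $\varepsilon$.
\end{proof}

Theorem~\ref{thm:general} also covers the translation invariant relatives of $\LVaR$.

\begin{example}
The risk measures based on benchmark loss distributions of \citet{BBM} correspond to $T(F)=\inf_{\ell\ge0}\{q^+_{\beta(\ell)}(F)+\ell\}$, with $\beta$ non-increasing. Suppose that $\beta$ takes values in $[\lambda^m,\lambda^M]$. Then $A_x=\{F:F((x-\ell)^-)\le\beta(\ell)\text{ for all }\ell\ge0\}$, and Assumption~\ref{ass} holds. For $y<x\le z$, the law $p\delta_y+(1-p)\delta_z$ is in $A_x$ if and only if $p\le\beta((x-y)^-)$. The smallest robust and elicitable majorant is therefore the shortfall risk measure
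\[
-\sup\Big\{x:\int_{(-\infty,x)}\frac{dF(y)}{\beta((x-y)^-)}\le1\Big\}.
\]
\end{example}

\section{Consistency}\label{sec:cons}

In the approach of \citet{Davis}, forecasts are compared with the realized outcomes, with almost no assumption on the process that generates them. Let $(Y_k)_{k\ge1}$ be the coordinate process on $\R^{\mathbb{N}}$, with natural filtration $(\mathcal{F}_k)$. Under a model $\mathbb{P}$, let $F_k$ be the conditional distribution of $Y_k$ given $\mathcal{F}_{k-1}$. Let $\mathcal{P}^0$ be the set of models under which every $F_k$ is a.s.\ continuous. A functional $T$ is $(l,n,\mathcal{P}^0)$-consistent if, under every such model, $\mathbb{E}[l(T(F_k),Y_k)\mid\mathcal{F}_{k-1}]=0$ and $n^{-1}\sum_{k\le n}l(T(F_k),Y_k)\to0$ a.s. In this section $\Lambda$ is non-decreasing.

\citet{BPR} proved this property for $T_\Lambda$ with $l(x,y)=\Lambda(x)-\one_{(y\le x)}$, and \citet{CP} developed backtests from the count of violations. That calibration function, however, does not tell the first crossing from a later one.

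\begin{example}
In Example~\ref{ex:two}, take i.i.d.\ data with a law $F\in\M$ such that $\lambda_1<F(a)<\lambda_2$. The constant forecast $x=q^+_{\lambda_2}(F)$ has $F(x)=\Lambda(x)$, so the averages of $\Lambda(x)-\one_{(Y_k\le x)}$ tend to $0$. Yet $T_\Lambda(F)<a<x$, and $F$ can be chosen so that the gap is arbitrarily large.
\end{example}

The weighted count of violations does not have this defect.

\begin{proposition}\label{prop:cons}
The functional $H_\Lambda$ is $(l,n,\mathcal{P}^0)$-consistent with $l=-V_\Lambda$. Moreover, for any model and any predictable forecasts $(x_k)$,
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\Big(\frac{\one_{(Y_k<x_k)}}{\Lambda(Y_k)}-\sup_{t<x_k}\frac{F_k(t)}{\Lambda(t)}\Big)\ge0\qquad\text{a.s.}
\]
\end{proposition}

\begin{proof}
For predictable $(x_k)$, the variables $V_\Lambda(x_k,Y_k)-V_\Lambda(x_k,F_k)$ are bounded martingale differences, so their averages tend to $0$ a.s. For $t<x$ we have $V_\Lambda(x,F)+1\ge F(t)/\Lambda(t)$, which proves the second claim.

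The map $x\mapsto V_\Lambda(x,F)$ is non-decreasing and left continuous. Hence $\{H_\Lambda(F_k)\ge x\}=\{V_\Lambda(x,F_k)\le0\}\in\mathcal{F}_{k-1}$, and $H_\Lambda(F_k)$ is predictable. When $F$ is continuous the map is continuous, so $V_\Lambda(H_\Lambda(F),F)=0$. The first claim follows.
\end{proof}

The supremum above exceeds $1$ exactly on the days when $\LVaR$ is understated. We now show that no other test can guard against such understatement with less capital. For $x\in\R$, let
\[
\mathcal{N}_x:=\{\mathbb{P}\in\mathcal{P}^0:T_\Lambda(F_k)<x\text{ a.s.\ for every }k\}
\]
be the set of models under which the capital $-x$ is insufficient every day. Fix $\alpha\in(0,1)$. A \emph{certificate for $x$} at horizon $n$ is an event $E\in\mathcal{F}_n$ with $\mathbb{P}(E)\le\alpha$ for all $\mathbb{P}\in\mathcal{N}_x$. Ruling out $\mathcal{N}_x$ is the least that one can ask of a validation. We write $\mathbb{P}_F$ for the i.i.d.\ model with law $F$.

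\begin{theorem}\label{thm:cert}
Let $F\in\M$ and $x\in\R$.
\begin{itemize}
\item[(i)] The events
\[
E_n:=\Big\{\frac1n\sum_{k=1}^n\frac{\one_{(Y_k<x)}}{\Lambda(Y_k)}\le1-\frac1{\lambda^m}\sqrt{\frac{\log(1/\alpha)}{2n}}\Big\}
\]
are certificates for $x$. If $-x>\HVaR(F)$, then $\mathbb{P}_F(E_n)\to1$.
\item[(ii)] If $-x<\HVaR(F)$, then $\mathbb{P}_F(E)\le\alpha$ for every certificate $E$ for $x$, at every horizon.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under $\mathbb{P}\in\mathcal{N}_x$ we have $x>T_\Lambda(F_k)\ge H_\Lambda(F_k)$, so $V_\Lambda(x,Y_k)$ has a positive conditional mean by \eqref{eq:sign}. It takes values in an interval of length $1/\lambda^m$, and the Azuma--Hoeffding inequality gives $\mathbb{P}(E_n)\le\alpha$. If $x<H_\Lambda(F)$, then $V_\Lambda(x,F)<0$ by Lemma~\ref{lem:V}, and the law of large numbers gives $\mathbb{P}_F(E_n)\to1$.

(ii) By Lemma~\ref{lem:split}, $F$ is a finite mixture $\sum_ip_iG_i$ with $G_i\in\M$ and $T_\Lambda(G_i)<x$. Then
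\[
F^{\otimes n}=\sum_{i_1,\dots,i_n}p_{i_1}\cdots p_{i_n}\,G_{i_1}\otimes\dots\otimes G_{i_n}.
\]
Each product, continued by independent draws from $G_1$, is a model in $\mathcal{N}_x$. It gives $E$ probability at most $\alpha$, and therefore so does the mixture.
\end{proof}

The principle used in (ii), that a test cannot separate a hypothesis from its convex hull, is classical \citep{Kraft}. What is specific to $\LVaR$ is the location of the threshold. A bank with i.i.d.\ returns whose capital lies strictly between $\LVaR$ and $\HVaR$ complies with $\LVaR$ every day. Still, no length of record distinguishes it from a bank that complies on none.

\section{Conclusions}

Among the risk measures that dominate $\LVaR$ and are both robust and elicitable on the continuous, strictly increasing distributions with finite mean, there is a smallest one. It coincides with $\LVaR$ on two-point laws, and everywhere when $\Lambda$ is non-increasing. For a non-decreasing $\Lambda$ it is obtained by weighting each violation by the reciprocal of $\Lambda$ at the realized outcome. It is then also consistent, so it has the three properties studied by \citet{BPR} with no condition on the crossings of $F$ and $\Lambda$. It needs no parameter beyond $\Lambda$ itself.

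The same risk measure arises in two other ways, as the quasiconcave envelope of $\LVaR$ and as the threshold for model-free certification. Its existence is explained by the factorization of the acceptance odds, which is necessary and sufficient under Assumption~\ref{ass}.

The construction does not restore subadditivity, since $\HVaR$ reduces to $\VaR$ for a constant $\Lambda$. It also relies on $\lambda^m>0$, which keeps the weights bounded. When the odds do not factorize, it would be interesting to describe the majorants that are minimal without being smallest.

\end{document}
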